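# Minimax AUC from One-Pass Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-pass AUC algorithm of Gao, Jin, Zhu and Zhou keeps the mean and covariance matrix of each class and turns them into a linear scorer. We ask how much AUC these statistics guarantee when they may be used in any way at all. A generalized eigenvalue problem gives an explicit number $R$. We prove that the minimax value of $1-\mathrm{AUC}$ for ranking a large fresh batch lies between $R$ and $4R/3$ in every dimension, and that both constants are best possible. A deterministic nonlinear scorer, defined by one scalar equation, guarantees $7R$, and a randomized version guarantees $3R$. If $L$ is the minimal pairwise square loss, every scorer based on one linear projection has worst-case risk at least $L/(1+L)$. The minimax risk can approach $8L^2/(1+2L)^2$ and is never smaller.

**Keywords:** AUC optimization, square loss, moment problems, minimax ranking

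## 1. Introduction

AUC is the probability that a scorer places a random positive instance above a random negative one. Its pairwise form makes it awkward to optimize on a stream. Gao et al. (2013) observed that, under the square loss, the objective of a linear scorer depends only on the two class means and the two class covariance matrices. Their algorithm OPAUC maintains these statistics. Much later work seeks the same linear scorer with less memory (Ying et al., 2016; Yang and Ying, 2022).

We keep the statistics and ask what else they contain. The square-loss minimizer uses the two covariance matrices only through their sum, although both are stored. What is the largest AUC that can be guaranteed from this memory, over all distributions consistent with it? Does a linear scorer achieve it?

For a single decision threshold, the corresponding question led to the minimax probability machine (Lanckriet et al., 2002), which rests on the inequality of Marshall and Olkin (1960). Extensions treat other measures of a thresholded classifier (Luo et al., 2021) and the Bayes error (Frigyik and Gupta, 2011). For AUC, the square-loss direction is the best linear direction for Gaussian classes (Su and Liu, 1993), and sharp bounds are known for a scalar score under shape assumptions (Clarkson et al., 2009). With no assumptions, Cantelli's inequality gives this direction the guarantee $1-\mathrm{AUC}\le 2L$.

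The closest techniques concern divergences. On the line, Nishiyama (2021) shows that two distributions on a common two-point set minimize the $\alpha$-divergences, $\alpha\in[-1,2]$, given means and variances. Bach (2022, 2026) bounds operator convex divergences from moment matrices, using generalized eigenvalues and weighted least squares. We use the same linear algebra. AUC, however, is a quadratic functional of the law of the likelihood ratio, and the pair of distributions produced by the eigenproblem is in general not the worst case for it.

We show that this pair is within a factor $4/3$ of the worst case, and that the factor is sharp. We then construct procedures that see only the statistics and the instances to be ranked, and attain the worst-case value in the limit or up to small constants. Their risk can be of order $L^2$, where every linear scorer has worst-case risk of order $L$. We know of no earlier determination of this minimax risk, even up to a constant.

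Section 2 fixes the setting and Section 3 constructs the scorer. Section 4 states the results and Section 5 proves them. Section 6 computes the extremal examples, and Section 7 concludes.

## 2. Preliminaries

The *summary* consists of means $c^\pm\in\mathbb R^d$ and positive definite matrices $S^\pm$. Put
$$
b=c^+-c^-,\qquad \Sigma_s=e^{-s}S^++e^{s}S^-,\qquad \Delta^2=b^\top\Sigma_0^{-1}b .
$$
The pairwise square loss of Gao et al. (2013), its minimizer and its minimum are
$$
\mathcal L(w)=\tfrac12(1-w^\top b)^2+\tfrac12w^\top\Sigma_0w,\qquad w_*=\frac{\Sigma_0^{-1}b}{1+\Delta^2},\qquad L=\frac1{2(1+\Delta^2)} .
$$
Their regularizer $\lambda|w|^2/2$ amounts to adding $\lambda I/2$ to each covariance matrix, which also ensures positive definiteness.

Let $\mathcal A_\pm$ be the convex set of distributions with mean $c^\pm$ and covariance $\preceq S^\pm$, and let $\mathcal A=\mathcal A_+\times\mathcal A_-$. Requiring equality of covariances would change no supremum below, since a mixture component of arbitrarily small weight can supply the missing covariance.

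For an affine function $a(x)=w^\top x+w_0$, define the Euclidean norms $\|a\|_\pm^2=a(c^\pm)^2+w^\top S^\pm w$. Then
$$
P\in\mathcal A_\pm\iff \mathbb E_P\,a^2\le\|a\|_\pm^2\ \text{ for all affine }a. \tag{1}
$$
Indeed, replacing $a$ by $a+t$ and letting $t\to\pm\infty$ identifies the mean, and the covariance bound follows. We also use the fact that a linear functional on affine functions which sends $1$ to $1$ is evaluation at a point.

For independent $X\sim P$ and $X'\sim Q$, the *risk* of a scorer $f$ is one minus its AUC:
$$
r(f;P,Q)=\Pr[f(X)<f(X')]+\tfrac12\Pr[f(X)=f(X')].
$$
A randomized scorer may use independent noise for each instance. Let $p,q$ be densities of $P,Q$ with respect to a common measure. The least error in testing $P\otimes Q$ against $Q\otimes P$ with equal priors is
$$
r^*(P,Q)=\tfrac12\iint\min\{p(x)q(x'),\,p(x')q(x)\}. \tag{2}
$$
Scoring by the likelihood ratio attains it (see Clémençon et al., 2008). We write
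$$
V=\sup_{(P,Q)\in\mathcal A}r^*(P,Q).
$$

The definition of $V$ lets the scorer depend on $(P,Q)$, which a learner does not know. A *ranker* receives the summary, two numbers $n_+,n_-\ge1$, and an unlabeled, randomly shuffled batch of $n_+$ independent draws from $P$ and $n_-$ from $Q$. It outputs a possibly random ordering. Its risk is the expected fraction of positive–negative pairs that are wrongly ordered. Let $V_{n_+,n_-}$ be the infimum over rankers of the worst-case risk over $\mathcal A$.

## 3. The Root-Score Approach

We first attach a pair of distributions to the summary. By a generalized eigendecomposition, the affine functions have a basis that is orthogonal for both norms. Expand the constant $1$ in this basis, call the nonzero terms $\beta_1,\dots,\beta_N$, where $N\le d+1$, and rescale the basis to contain them. Set
$$
p_i=\|\beta_i\|_+^2,\qquad q_i=\|\beta_i\|_-^2,\qquad m_i=\sqrt{p_iq_i},\qquad \ell_i=\tfrac12\log(p_i/q_i).
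$$
Since $\sum_i\beta_i=1$, both $(p_i)$ and $(q_i)$ sum to one.

The coefficient of $\beta_i$ is a linear functional sending $1$ to $1$, so it is evaluation at a point $z_i$. Thus $\beta_i(z_j)=\mathbb I[i=j]$. Bessel's inequality and Eq. (1) show that the *canonical pair*
$$
P_0=\sum_ip_i\delta_{z_i},\qquad Q_0=\sum_iq_i\delta_{z_i}
$$
belongs to $\mathcal A$. For $d=1$ and $b\neq0$ it is the two-point pair of Nishiyama (2021). Its optimal risk is
$$
R=\tfrac12\sum_{i,j}\min\{p_iq_j,p_jq_i\}=\tfrac12\sum_{i,j}m_im_je^{-|\ell_i-\ell_j|}. \tag{3}
$$

Next consider least-squares regression of the label with class weights $e^{-s}$ and $e^s$:
$$
K(s)=\min_{a\text{ affine}}\ e^{-s}\|1-a\|_+^2+e^{s}\|a\|_-^2 .
$$
Solving this in the common basis, and again in the original coordinates, gives the value and the minimizer $F_s$:
$$
K(s)=\tfrac12\sum_im_i\operatorname{sech}(\ell_i-s)=\frac1{2\cosh s+b^\top\Sigma_s^{-1}b}, \tag{4}
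$$
$$
F_s(x)=\sum_i\frac{1+\tanh(\ell_i-s)}2\,\beta_i(x)=K(s)\big(e^{-s}+b^\top\Sigma_s^{-1}(x-c^-)\big). \tag{5}
$$
In particular, $K(0)=1/(2+\Delta^2)=2L/(1+2L)$.

For fixed $x$, the prediction $F_s(x)$ tends to $1$ as $s\to-\infty$ and to $0$ as $s\to\infty$, though it need not be monotone. For $0<u<1$ we may therefore define
$$
f_u(x)=\max\{s:F_s(x)\ge u\}.
$$
The score $f_{1/2}(x)$ measures how heavily the negative class can be weighted while the regression still calls $x$ positive. By Eqs. (4) and (5), it is computed as follows.

> **Algorithm 1: The root score**
>
> 1. In one pass, compute $c^\pm$ and $S^\pm$.
> 2. Given an instance $x$, output the largest solution $s$ of
> $$
> b^\top\big(e^{-s}S^++e^{s}S^-\big)^{-1}\Big(x-\frac{c^++c^-}{2}\Big)=\sinh s .
> $$

The storage remains $O(d^2)$. After one simultaneous diagonalization of $S^+$ and $S^-$, step 2 is a polynomial equation of degree $d+1$ in $e^{2s}$.

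**Remark.** At $s=0$ the left-hand side is the score $w_*^\top x$, up to scale and shift. The directions $\Sigma_s^{-1}b$ are those of Anderson and Bahadur (1962). Algorithm 1 lets each instance select its own direction from this family.

## 4. Main Theoretical Results

Our first result determines the worst case within a sharp factor. Its proof is in Section 5.1.

**Theorem 1.** *For every summary in every dimension,*
$$
R\le V\le\tfrac43R .
$$
*Neither constant can be improved.*

The next result, proved in Section 5.2, shows that $V$ is the limiting minimax risk of a learner that has only the summary.

**Theorem 2.** *For all $n_+,n_-\ge1$,*
$$
V\le V_{n_+,n_-}\le\min\Big\{V+4\Big(\frac{(d+1)^2}{\min(n_+,n_-)}\Big)^{1/3},\ \frac\pi2R\Big\}.
$$

A ranker may compare the instances of a batch with one another. Scoring each instance separately costs only another constant, as we prove in Section 5.3.

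**Theorem 3.** *Let $T$ be the average of two independent uniform variables on $[0,1]$, drawn afresh for each instance. For every $(P,Q)\in\mathcal A$,*
$$
r(f_{1/2};P,Q)\le\frac{\pi^2}{\sqrt2}R<7R,\qquad r(f_T;P,Q)\le\frac{29\pi^2}{96}R<3R .
$$

**Remark.** The summary need not be exact. Suppose only that $\mathbb E_Pa^2\le C_+\|a\|_+^2$ and $\mathbb E_Qa^2\le C_-\|a\|_-^2$ for all affine $a$. The same proofs give the bound $\pi R/2$ and both bounds of Theorem 3, multiplied by $C_+C_-$. This covers estimated or sketched statistics that have a multiplicative spectral guarantee.

Finally we compare with linear scorers. The proof is in Section 5.4.

**Theorem 4.**

*(a) If $U$ is uniform on $[0,1]$, the randomized scorer $w_*^\top x+U$ has risk at most $L$ throughout $\mathcal A$.*

*(b) For every $w$ there is a pair in $\mathcal A$ on which every scorer that depends on $x$ only through $w^\top x$, randomized or not, has risk at least $L/(1+L)$.*

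*(c) We have*
$$
\frac{8L^2}{(1+2L)^2}\le V\le L .
$$
*Every point of either boundary curve with $0<L<1/2$ is a limit of pairs $(L,V)$ arising in dimension at most two. If $S^+$ is a multiple of $S^-$, then $V\ge L/(1+L)$.*

Thus the minimal square loss equals, within a factor $1+L$, the best guarantee available from one projection. When the covariance matrices have different shapes, Algorithm 1 can square this guarantee up to a constant. No use of the same memory can do better than that.

## 5. Proofs

Three lemmas are used repeatedly. The first also holds with $-$ in place of $+$.

**Lemma 5.** *Let $\nu$ be a nonnegative measure with $\int a^2\,d\nu\le\|a\|_+^2$ for all affine $a$. Then some $P\in\mathcal A_+$ satisfies $P\ge\nu$.*

*Proof.* The form $[a,a']=\langle a,a'\rangle_+-\int aa'\,d\nu$ is positive semidefinite, and $t=[1,1]=1-\nu(\mathbb R^d)$. If $t=0$, take $P=\nu$. Otherwise $a\mapsto[a,1]/t$ is evaluation at a point $z$, and Cauchy–Schwarz gives $t\,a(z)^2\le[a,a]$. By Eq. (1), $P=\nu+t\delta_z$ works. ∎

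**Lemma 6.** *Let $\phi(x,x')=\sum_{i,j}\phi_{ij}\beta_i(x)\beta_j(x')$. For $(P,Q)\in\mathcal A$,*
$$
\mathbb E\,\phi(X,X')^2\le\sum_{i,j}p_iq_j\phi_{ij}^2,
$$
*with equality for the canonical pair.*

*Proof.* Conditioning on $X'$ and using Eq. (1) bounds the left side by $\sum_ip_i\,\mathbb E(\sum_j\phi_{ij}\beta_j(X'))^2$. Apply Eq. (1) again. The equality case follows from $\phi(z_i,z_j)=\phi_{ij}$. ∎

Put $\mu_0=\sum_im_i\delta_{\ell_i}$ and $g=\operatorname{sech}*\mu_0=2K$. Define
$$
H=\tfrac12\sum_{i,j}m_im_j\operatorname{sech}(\ell_i-\ell_j),\qquad I_j=\int_{\mathbb R}\big(g^{(j)}\big)^2\quad(j=0,1,2).
$$

**Lemma 7.** *$H\le\pi R/2$ and $I_0+I_1+I_2/4\le\pi^2R$.*

*Proof.* The Fourier transforms of $e^{-|z|}$ and $\operatorname{sech}z$ are $2/(1+\omega^2)$ and $\pi\operatorname{sech}(\pi\omega/2)$. Hence
$$
R=\frac1{2\pi}\int\frac{|\hat\mu_0|^2\,d\omega}{1+\omega^2},\qquad H=\frac14\int\frac{|\hat\mu_0|^2\,d\omega}{\cosh(\pi\omega/2)},\qquad I_j=\frac\pi2\int\frac{\omega^{2j}|\hat\mu_0|^2\,d\omega}{\cosh^2(\pi\omega/2)} .
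$$
Both claims follow from $\cosh(\pi\omega/2)\ge1+\omega^2+\omega^4/4$, which holds because $\pi^2/8\ge1$ and $\pi^4/384\ge1/4$. ∎

We also record an elementary inequality. For independent uniform $U,U'$ on $[0,1]$, let $\psi(t)=\Pr[U'-U>t]$. Then
$$
\psi(t)+\psi(-t)=1,\qquad \psi(t)\le\tfrac12(1-t)^2\quad(t\in\mathbb R). \tag{6}
$$
The inequality is an equality on $[0,1]$, reduces to $1\le1+t^2$ on $[-1,0]$, and is immediate elsewhere.

### 5.1 Proof of Theorem 1

The canonical pair gives $V\ge R$. For the upper bound we need a pointwise comparison of kernels.

**Lemma 8.** *Let $\Gamma=\operatorname{sech}*\operatorname{sech}^3$. Then $e^{-|\cdot|}*\operatorname{sech}^3=\operatorname{sech}$, and*
$$
e^{-|z|}+\tfrac34\Gamma(z)\le2\operatorname{sech}z\qquad(z\in\mathbb R).
$$

*Proof.* The identity follows by taking Fourier transforms in $\operatorname{sech}-\operatorname{sech}''=2\operatorname{sech}^3$.

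Let $\tau=|\tanh z|$. Substitute $u=\tanh y$ in $\Gamma(z)=\int\operatorname{sech}(z-y)\operatorname{sech}^3y\,dy$, and symmetrize in $u$. This gives
$$
\Gamma(z)=\operatorname{sech}z\int_{-1}^1\frac{1-u^2}{1-u^2\tau^2}\,du\le\operatorname{sech}z\int_{-1}^1(1-u^2+u^2\tau^2)\,du=\frac43\Big(1+\frac{\tau^2}2\Big)\operatorname{sech}z .
$$
On the other hand, $e^{-|z|}=(1+\tau)^{-1}\operatorname{sech}z\le(1-\tau^2/2)\operatorname{sech}z$, since $0\le\tau\le1$. The two bounds give the claim. ∎

For finite signed measures on $\mathbb R$, define
$$
\mathcal E(\mu,\nu)=\iint e^{-|\ell-\ell'|}\,\mu(d\ell)\,\nu(d\ell').
$$
This form is positive semidefinite, because its kernel has a positive Fourier transform.

Fix $(P,Q)\in\mathcal A$ with densities $p,q$. Let $\mu$ be the image of the finite measure with density $\sqrt{pq}$ under the map $\frac12\log(p/q)$. By Eqs. (2) and (3),
$$
2r^*(P,Q)=\mathcal E(\mu,\mu),\qquad 2R=\mathcal E(\mu_0,\mu_0).
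$$
Pointwise minimization and Eq. (1) give, for every $s$,
$$
\tfrac12(\operatorname{sech}*\mu)(s)=\int\frac{pq}{e^{-s}p+e^sq}\le e^{-s}\,\mathbb E_P(1-F_s)^2+e^s\,\mathbb E_QF_s^2\le K(s).
$$
That is,
$$
\operatorname{sech}*\mu\le\operatorname{sech}*\mu_0 . \tag{7}
$$

Let $\nu$ have density $\operatorname{sech}^3*\mu$. By Lemma 8, $\mathcal E(\nu,\mu')=\int(\operatorname{sech}*\mu')\,d\mu$ for every finite measure $\mu'$. Since $\mu\ge0$, Eq. (7) yields $\mathcal E(\nu,\mu)\le\mathcal E(\nu,\mu_0)$. Also $\mathcal E(\nu,\nu)=\iint\Gamma(\ell-\ell')\,d\mu\,d\mu$. Integrating the inequality of Lemma 8 against $\mu\otimes\mu$, we obtain
$$
\begin{aligned}
\mathcal E(\mu,\mu)&\le2\mathcal E(\nu,\mu)-\tfrac34\mathcal E(\nu,\nu)\\
&\le2\mathcal E(\nu,\mu_0)-\tfrac34\mathcal E(\nu,\nu)\\
&=\tfrac43\mathcal E(\mu_0,\mu_0)-\tfrac43\mathcal E\big(\mu_0-\tfrac34\nu,\ \mu_0-\tfrac34\nu\big)\le\tfrac43\mathcal E(\mu_0,\mu_0).
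\end{aligned}
$$
Hence $V\le4R/3$.

Sharpness uses a second lower bound, based on the extremal atoms of Marshall and Olkin (1960). Put
$$
x_0=c^+-S^+\Sigma_0^{-1}b=c^-+S^-\Sigma_0^{-1}b,\qquad \rho_\pm=b^\top\Sigma_0^{-1}S^\pm\Sigma_0^{-1}b .
$$
Then $\rho_++\rho_-=\Delta^2$, and Cauchy–Schwarz gives $a(x_0)^2\le(1+\rho_\pm)\|a\|_\pm^2$. By Lemma 5, some member of $\mathcal A_\pm$ has mass at least $1/(1+\rho_\pm)$ at $x_0$. Every scorer loses $1/2$ when both instances equal $x_0$, so
$$
V\ge\frac1{2(1+\rho_+)(1+\rho_-)}\ge\frac{2}{(2+\Delta^2)^2}=2K(0)^2 . \tag{8}
$$
Section 6.1 gives summaries with $2K(0)^2/R\to4/3$, and Section 6.2 gives summaries with $V/R\to1$. ∎

**Remark.** Eq. (7) is the $\chi^2$ criterion for one binary-input channel to be less noisy than another (Makur and Polyanskiy, 2016). The proof therefore also shows that passing to a less noisy channel increases the optimal AUC risk by a factor of at most $4/3$.

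### 5.2 Proof of Theorem 2

*Lower bound.* Fix two positions in the batch. Condition on their labels being different, and on all other instances and labels. The two instances then have law $P\otimes Q$ or $Q\otimes P$ with equal probability. The ranker's order is a test between these laws, so it errs with probability at least $r^*(P,Q)$. Averaging over positions gives $V_{n_+,n_-}\ge V$.

*First upper bound.* Fix the instances $x_1,\dots,x_n$, where $n=n_++n_-$. For fractional labels $y\in Y=\{y\in[0,1]^n:\sum_iy_i=n_+\}$, put
$$
P_y=\frac1{n_+}\sum_iy_i\delta_{x_i},\qquad Q_y=\frac1{n_-}\sum_i(1-y_i)\delta_{x_i}.
$$
Let $D(y)$ be the total variation distance from $P_y$ to $\mathcal A_+$, plus that from $Q_y$ to $\mathcal A_-$. This function is convex and continuous.

For an ordering $\sigma$, let $h_{ij}$ be $1$ if $i$ is below $j$, $0$ if $i$ is above $j$, and $1/2$ if $i=j$. Define
$$
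\Lambda(\sigma,y)=\frac1{n_+n_-}\sum_{i,j}y_i(1-y_j)h_{ij}.
$$
For binary $y$ this is the fraction of wrongly ordered pairs. Since $h_{ij}+h_{ji}=1$, we have $\sum_{i,j}y_iy_jh_{ij}=n_+^2/2$. Thus $\Lambda(\sigma,\cdot)$ is affine on $Y$.

Sorting by an optimal scorer for $(P_y,Q_y)$, with random tie-breaking, shows that $\min_\sigma\Lambda(\sigma,y)\le r^*(P_y,Q_y)$. Moreover $r^*$ is 1-Lipschitz in total variation in each argument. Hence $\min_\sigma\Lambda(\sigma,y)-D(y)\le V$ for every $y\in Y$. The function $\Lambda-D$ is concave in $y$, so the minimax theorem gives a distribution over orderings with
$$
\mathbb E_\sigma\Lambda(\sigma,y)\le V+D(y)\qquad\text{for all }y\in Y. \tag{9}
$$
The ranker samples from such a distribution. For definiteness, it takes the solution of least Euclidean norm to the finitely many inequalities with binary $y$.

It remains to bound $\mathbb E D$ at the true labels. Let $\xi(x)=(1,(S^+)^{-1/2}(x-c^+))$, so that $\mathbb E_P\,\xi\xi^\top\preceq I$. Call $x$ good if $|\xi(x)|^2\le(d+1)/\epsilon$. A positive instance is good with probability at least $1-\epsilon$.

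Let $M$ be the sum of $\xi\xi^\top/n_+$ over the good positive instances, and put $\gamma=\|M-\mathbb EM\|_F$. Then
$$
M\preceq(1+\gamma)I,\qquad \mathbb E\gamma^2\le\frac{\mathbb E_P\big[|\xi|^4\,\mathbb I[\text{good}]\big]}{n_+}\le\frac{(d+1)^2}{\epsilon n_+}.
$$
Apply Lemma 5 to the restriction $\nu$ of $P_y/(1+\gamma)$ to the good instances. Both $P_y$ and the resulting member of $\mathcal A_+$ dominate $\nu$. Their expected distance is therefore at most
$$
\mathbb E[1-\nu(\mathbb R^d)]\le\epsilon+\frac{d+1}{\sqrt{\epsilon n_+}} .
$$
This equals $2\epsilon$ for $\epsilon=((d+1)^2/n_+)^{1/3}$. The negative class is treated in the same way, and Eq. (9) gives the bound.

*Second upper bound.* Consider the antisymmetric function
$$
\chi(x,x')=\sum_{i,j}\tanh(\ell_i-\ell_j)\,\beta_i(x)\beta_j(x').
$$
Draw a tournament on the batch in which $x'$ beats $x$ with probability $\psi(\chi(x,x'))$. By Eq. (6), Lemma 6 and $\sum_i\beta_i=1$, a positive–negative pair is wrongly oriented with probability at most
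$$
\tfrac12\sum_{i,j}p_iq_j\big(1-\tanh(\ell_i-\ell_j)\big)^2=\tfrac12\sum_{i,j}m_im_je^{\ell_j-\ell_i}\operatorname{sech}^2(\ell_i-\ell_j)=H .
$$
The last step symmetrizes in $i$ and $j$.

We now use a result of Ailon and Mohri (2008). For any tournament on a set with binary labels, QuickSort with uniformly random pivots misorders, in expectation, no more positive–negative pairs than the tournament does. Together with Lemma 7, this gives
$$
V\le V_{n_+,n_-}\le H\le\pi R/2. \tag{10}
$$
∎

### 5.3 Proof of Theorem 3

Write $\dot F_s=\partial_sF_s$, and define the following functions of $s$:
$$
A=\|1-F_s\|_+^2,\qquad B=\|F_s\|_-^2,\qquad A_1=\|\dot F_s\|_+^2,\qquad B_1=\|\dot F_s\|_-^2 .
$$
Let $k=\operatorname{sech}^3*\mu_0=(g-g'')/2$. With $t_i=\ell_i-s$, we have $p_i=m_ie^{s+t_i}$, $q_i=m_ie^{-s-t_i}$ and $e^{\pm t_i}\operatorname{sech}t_i=1\pm\tanh t_i$. Eq. (5) then gives
$$
A=\tfrac{e^s}4(g-g'),\qquad A'=\tfrac{e^s}2k,\qquad A_1=\tfrac{e^s}4\big(k+\tfrac13k'\big),
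$$
$$
B=\tfrac{e^{-s}}4(g+g'),\qquad B'=-\tfrac{e^{-s}}2k,\qquad B_1=\tfrac{e^{-s}}4\big(k-\tfrac13k'\big).
$$
The function $g$ and its derivatives decay exponentially. Integration by parts yields
$$
\begin{aligned}
16\int AB&=I_0-I_1, & 16\int AB_1=16\int A_1B&=\tfrac12I_0+\tfrac23I_1+\tfrac16I_2,\\
-16\int AB'&=I_0+I_1, & -16\int A'B'&=I_0+2I_1+I_2 .
\end{aligned}\tag{11}
$$
By continuity, $F_s(x)=u$ at $s=f_u(x)$, and $F_s(x)\le u$ for all $s\ge f_u(x)$.

*The deterministic scorer.* Put $G(s)=(1-F_s(X))F_s(X')$, which vanishes as $s\to\pm\infty$. If $f_{1/2}(X)\le f_{1/2}(X')$, then $G(s)\ge1/4$ at $s=f_{1/2}(X')$. Integrating $(G^2)'$ from both ends of the line gives $\sup G^2\le\int|GG'|$. Hence
$$
\mathbb I\big[f_{1/2}(X)\le f_{1/2}(X')\big]\le16\int|GG'|\le4\sqrt2\int\big(G^2+2G'^2\big).
$$
Lemma 6 applies to $G(s)$ and $G'(s)$. Their second moments are thus at most their values under the canonical pair:
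$$
\mathbb EG^2\le AB,\qquad \mathbb EG'^2\le A_1B+AB_1+\tfrac12A'B' .
$$
By Eq. (11) and Lemma 7,
$$
r(f_{1/2};P,Q)\le\frac1{2\sqrt2}\Big(2I_0-\frac{I_1+I_2}3\Big)\le\frac{\pi^2}{\sqrt2}R .
$$

*The randomized scorer.* For all real $t$ we have $\Pr[T\le t]\le2t^2$ and $\Pr[T\ge t]\le2(1-t)^2$. Let $Z$ and $Z'$ be the independent scores of $X$ and $X'$. First,
$$
\Pr[Z\le s]\le\Pr[T\ge F_s(X)]\le2A(s).
$$
Next, for $\theta>0$ and $t\ge s$,
$$
F_t^2=-2\int_t^\infty F_v\dot F_v\,dv\le\frac1{2\theta}\int_s^\infty(\theta F_v-\dot F_v)^2\,dv .
$$
Put $h(s)=\|\theta F_s-\dot F_s\|_-^2/\theta$, so that $h=\theta B-B'+B_1/\theta\ge0$. By Eq. (1),
$$
\Pr[Z'\ge s]\le2\,\mathbb E\sup_{t\ge s}F_t(X')^2\le\int_s^\infty h .
$$
Independence and Fubini's theorem now give
$$
\Pr[Z\le Z']\le\mathbb E\int_Z^\infty h=\int h(s)\Pr[Z\le s]\,ds\le2\int Ah .
$$
Take $\theta=2/3$. By Eq. (11) and Lemma 7, the right side equals
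$$
\tfrac{29}{96}I_0+\tfrac16I_1+\tfrac1{32}I_2\le\tfrac{29}{96}\big(I_0+I_1+\tfrac14I_2\big)\le\tfrac{29\pi^2}{96}R .
$$
∎

### 5.4 Proof of Theorem 4

(a) By Eq. (6), the risk is $\mathbb E\,\psi(w_*^\top(X-X'))\le\mathcal L(w_*)=L$.

(b) The case $w=0$ is immediate. Otherwise, take the canonical pair of the one-dimensional summary $(w^\top c^\pm,\ w^\top S^\pm w)$. Denote its weights by $\tilde p_i,\tilde q_i$, its optimal risk by $R_w$, and its least-squares value by $K_w$. Let $Z^\pm$ have its two laws, and set
$$
X^\pm=c^\pm+\frac{S^\pm w}{w^\top S^\pm w}\,(Z^\pm-w^\top c^\pm). \tag{12}
$$
These vectors have laws in $\mathcal A_\pm$ and satisfy $w^\top X^\pm=Z^\pm$. Every scorer in question thus has risk at least $R_w$.

The pair has at most two atoms, so $R_w=(1-t)/2$ with $t=\frac12\sum_i|\tilde p_i-\tilde q_i|$. Also $K_w(0)\ge K(0)$, because $K_w(0)$ minimizes over fewer functions. By Cauchy–Schwarz,
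$$
\frac{2L}{1+2L}\le K_w(0)=\frac12-\frac14\sum_i\frac{(\tilde p_i-\tilde q_i)^2}{\tilde p_i+\tilde q_i}\le\frac{1-t^2}2=2R_w(1-R_w).
$$
Hence $R_w(1-R_w)\ge L/(1+L)^2$. Since $v(1-v)$ increases on $[0,1/2]$, we get $R_w\ge L/(1+L)$.

(c) The two bounds are Eq. (8) and part (a). If $d=1$ and $S^-\to0$, then $\rho_-\to0$, and the first inequality in Eq. (8) shows that $V-L\to0$. Section 6.2 treats the lower curve.

Finally, suppose $S^+$ is a multiple of $S^-$. If $b=0$, the two bounds give $V=L=1/2$. Otherwise take $w=\Sigma_0^{-1}b$. Both vectors $S^\pm w$ are parallel to $b$, so the two maps in Eq. (12) are the same injective map. Therefore $V\ge R_w\ge L/(1+L)$. ∎

## 6. Examples

Take positive probability vectors $(p_i)$ and $(q_i)$ on $d+1$ affinely independent points of $\mathbb R^d$. They form a canonical pair of their own summary, with the barycentric coordinates as the $\beta_i$. In particular, $K(0)=\sum_ip_iq_i/(p_i+q_i)$. Both examples are of this kind.

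### 6.1 The Constant 4/3

Let $N=d+1$, $p_i=(2i-1)/N^2$ and $q_i=2/N-p_i$. Then $p_iq_j-p_jq_i=4(i-j)/N^3$, and so
$$
R=\frac12-\frac1{N^3}\sum_{i,j}|i-j|=\frac16+\frac1{3N^2},\qquad K(0)=1-\frac N2\sum_ip_i^2=\frac13+\frac1{6N^2}.
$$
Eq. (8) gives $V\ge2/9$, while $R\to1/6$. Hence $V/R\to4/3$. For $d=9$ the ratio already exceeds $1.32$.

### 6.2 The Quadratic Gain

Let $d=2$ and $0<\epsilon<1$. For small $\delta>0$, take
$$
(p_i)=(\delta,\ \epsilon,\ 1-\epsilon-\delta),\qquad (q_i)=(1-\epsilon-\delta,\ \epsilon,\ \delta).
$$
By Eqs. (3) and (10),
$$
\tfrac12\epsilon^2\le R\le V\le H\le\tfrac12\Big(\sum_im_i\Big)^2\le\tfrac12\big(\epsilon+2\sqrt\delta\big)^2 .
$$
As $\delta\to0$, both $R$ and $V$ tend to $\epsilon^2/2$, while $K(0)\to\epsilon/2$ and $L\to\epsilon/(4-2\epsilon)$. Thus $V/R\to1$. As $\epsilon$ varies, the limits of $(L,V)$ trace the lower curve of Theorem 4(c).

In the limit each class lies on its own line, and the two lines cross. One outlier suffices to defeat a linear score, whereas an unavoidable error requires both instances to lie at the crossing. For small $\delta$, every linear scorer has worst-case risk above $\epsilon/4$, while Algorithm 1 guarantees risk below $3.5\,\epsilon^2$.

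## 7. Conclusion

The statistics stored by OPAUC determine an explicit number $R$, and the limiting minimax AUC risk lies in $[R,4R/3]$, with both ends sharp. One projection captures this guarantee when the class covariance matrices are proportional. In general it can lose a square root, which the root score recovers from the same memory.

We have not found the best constants for scorers that treat each instance separately. They lie in $[4/3,3]$ with randomization and in $[4/3,7]$ without it. Three or more classes will also need a different argument, since three quadratic forms need not have a common orthogonal basis.
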